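\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Spectral distribution and conditioning of Galerkin matrices with uniform GB-splines of growing degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper is about the Galerkin matrices of maximally smooth generalized B-splines (GB-splines) on uniform meshes, when the degree may grow with the number of elements. Its starting point is the two-dimensional distribution theorem of Roman \cite[Theorems 6.1 and 6.2]{Roman}. That theorem, its predecessors \cite{GMPSS,RMS} and the versions with variable coefficients \cite{Garoni,CGMS} keep the degree fixed.

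We discretize $-\Delta+\beta\cdot\nabla+\gamma$ on $(0,1)^d$, with fixed $\beta\in\RR^d$, $\gamma\ge0$ and homogeneous Dirichlet conditions. In direction $k$ there are $n_k$ elements and the degree is $p_k\ge1$. On an element rescaled to length one, the section space is the kernel of $\partial^{p_k-1}(\partial^2-\sigma_k)$. Polynomial splines have $\sigma_k=0$. Hyperbolic and trigonometric splines have $\sigma_k=\pm\alpha_k^2/n_k^2$ in the nested case and $\sigma_k=\pm\alpha_k^2$ in the non-nested case. Put $n:=(n_1\cdots n_d)^{1/d}$ and $p:=p_1+\dots+p_d$, and assume:
\begin{itemize}
\item[(H)] $n\to\infty$, the ratios $n_k/n_l$ and $p_k/p_l$ are bounded, and the $\sigma_k$ stay in a compact subset of $(-\pi^2,\infty)$.
\end{itemize}
If $\varphi_1,\dots,\varphi_\cN$ are the tensor-product GB-splines vanishing on the boundary, the matrix under study is
\[
A:=n^{d-2}\left[\int_{(0,1)^d}\nabla\varphi_j\cdot\nabla\varphi_i+(\beta\cdot\nabla\varphi_j+\gamma\varphi_j)\varphi_i\right]_{i,j=1}^{\cN}.
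\]
Under (H) we prove the following.
\begin{enumerate}
\item The usual symbol describes the eigenvalues of $A$ at every scale if and only if $p/n\to0$ (Theorem \ref{th:main}). For $d=2$ and fixed degrees this contains Roman's theorem.
\item If $p\to\infty$, $n_k/p_k\to L_k\in[0,\infty]$ and $p_k/p\to w_k$, the $p$-th roots of the eigenvalues are distributed like $\prod_kS_{L_k}(\theta_k)^{w_k}$ (Theorem \ref{th:roots}). For finite $L$, the new symbol $S_L$ is determined by an equilibrium problem in the plane.
\item If $p\to\infty$ and $n_k/p_k\to L_k\in[0,\infty]$, then
\[
\kappa_2(A)=\e^{o(p)}\Bigl(n^2+\prod_k\Gamma(L_k)^{p_k}\Bigr)
\]
(Theorem \ref{th:cond}). The function $\Gamma$ is explicit, with $\Gamma(0)=4$ and $\Gamma(\infty)\approx2.87$.
\end{enumerate}

\section{Preliminaries on B-splines and GB-splines}

In this section we work in one direction and take the mesh $0,1,\dots,n$. Constants $C$ do not depend on $n,p$. For $p\to\infty$ we write $X\lesssim Y$ if $X\le\e^{o(p)}Y$, uniformly in the splines, indices and points involved, and $X\simeq Y$ if also $Y\lesssim X$. Splines may be complex, and norms without a subscript are Euclidean or $L_2$ norms.

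Let $m:=n+p$, and let $t_1\le\dots\le t_{m+p+1}$ be the integers $0,\dots,n$, with $0$ and $n$ taken $p+1$ times. For $p\le i\le m$, the function $N_{i,1}$ is continuous on $[0,n]$, solves $s''=\sigma s$ on each element, and equals $1$ at $t_{i+1}$ and $0$ at the other integers. For $2\le r\le p$ and $p+1-r\le i\le m$,
\begin{equation}\label{eq:rec}
N_{i,r}(x):=(\cM_{i,r-1}-\cM_{i+1,r-1})((-\infty,x]),\qquad
\cM_{i,r}:=\frac{N_{i,r}\,dx}{\ell_{i,r}},\qquad \ell_{i,r}:=\int_0^nN_{i,r},
\end{equation}
with $\cM_{p-r,r}:=\delta_0$ and $\cM_{m+1,r}:=\delta_n$. Values at $n$ are left limits. For $\sigma=0$ we get the polynomial B-splines $B_{i,r}$, with integrals $\ell^0_{i,r}=(t_{i+r+1}-t_i)/(r+1)$.

We use the standard properties of $N_i:=N_{i,p}$ for $p\ge2$, see \cite{BP,KS,RMS}. These functions are a basis of the $C^{p-1}$ functions $s$ for which $\cL s:=s''-\sigma s$ is piecewise polynomial of degree at most $p-2$. They are nonnegative, locally linearly independent and sum to one, and $\supp N_i=[t_i,t_{i+p+1}]$. They are also totally positive: all minors of their collocation matrices are nonnegative. (In \eqref{eq:rec}, a collocation minor of consecutive $N_{i,r}$ equals the determinant of the masses that consecutive $\cM_{i,r-1}$ give to the intervals cut out by the collocation points. The property follows by induction from Whitney's density theorem and Fekete's criterion \cite{Pinkus}.)

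We write $s=\sum_ic_iN_i$. Let $G_{n,p}$ be the Gram matrix of $N_1,\dots,N_m$, and let $M_{n,p}$, the mass matrix, be that of $N_2,\dots,N_{m-1}$. Two consequences of the above properties will be needed.
\begin{itemize}
\item[(A)] $\lambda_{\min}(G_{n,p})$ has an \emph{alternating} eigenvector, that is, one with $(-1)^ic_i\ge0$. Indeed, $G_{n,p}$ is totally positive, so its inverse has checkerboard signs and the Perron--Frobenius theorem applies.
\item[(B)] If an interval $I$ of at least $p+1$ elements contains $\supp N_i$, then $c_i$ is also a coefficient of $s|_I$ in the GB-spline basis of $I$. Indeed, $N_i$ belongs to that basis, and an $N_j$ whose support crosses an end of $I$ restricts to a combination of the $p$ basis functions with a repeated knot at that end.
\end{itemize}

\subsection{Polynomial splines as rational functions}

Put
\[
\Omega(z):=\prod_{k=1}^{m+p+1}(z-t_k),\qquad \psi_i(z):=\prod_{k=i+1}^{i+p}(z-t_k),\qquad x_i:=\frac{t_i+t_{i+p+1}}2 .
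\]
The next lemma combines the Peano representation of divided differences with a contour form of the de Boor--Fix functionals. It holds for any mesh size. Related integrals along lines are used in \cite{Zhong}.

\begin{lemma}\label{lem:rat}
For $s=\sum_ic_iB_{i,p}$ we have
\begin{equation}\label{eq:R}
R_s(z):=(p+1)\int\frac{s(x)\,dx}{(z-x)^{p+2}}
=\sum_{i=1}^m\frac{c_i\,(t_{i+p+1}-t_i)}{(z-t_i)\psi_i(z)(z-t_{i+p+1})}=\frac{q_s(z)}{\Omega(z)},
\end{equation}
and $s\mapsto q_s$ is a bijection onto the polynomials of degree less than $m$. If $x$ is not a knot,
\begin{equation}\label{eq:inv}
s(x)=-\frac1{2\pi}\int_\RR(\ii y)^pR_s(x+\ii y)\,dy,\qquad
c_i=-\frac1{2\pi}\int_\RR(\psi_iR_s)(x_i+\ii y)\,dy .
\end{equation}
\end{lemma}

\begin{proof}
The Peano representation of $[t_i,\dots,t_{i+p+1}](z-\cdot)^{-1}$ gives \eqref{eq:R}. Both integrands in \eqref{eq:inv} are $O(y^{-2})$, so we may sum residues on either side. Take $s=B_{j,p}$. The right-hand side of the first formula is then $(t_{j+p+1}-t_j)[t_j,\dots,t_{j+p+1}](\cdot-x)_+^p=B_{j,p}(x)$. If $j\ne i$, all poles of $\psi_iR_s$ lie on one side of $x_i$. If $j=i$, the only pole to the left is $t_i$, with residue $-1$. This proves \eqref{eq:inv}, and bijectivity follows by counting dimensions.
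\end{proof}

\subsection{From GB-splines to polynomial splines}

The eigenvalues of interest are exponentially small because of cancellation, so pointwise bounds on $N_i/B_{i,p}$ do not control them. We compare the two kinds of splines through $\cL$ instead.

\begin{lemma}\label{lem:int}
For $r\ge2$ we have $\ell_{i,r}\le(t_{i+r+1}-t_i)/(r-1)$. Consequently, for all $r_1\ge1$ and all indices $i_r$,
\begin{equation}\label{eq:prod}
\prod_{r=r_1}^{p-1}\frac{\ell^0_{i_r,r}}{\ell_{i_r,r}}\ge\frac1{Cp^2}.
\end{equation}
\end{lemma}

\begin{proof}
Define distributions on $\RR$ by $\chi_k:=N_{k,1}$ for $p\le k\le m$, and by $\chi_{p-1-l}:=\delta_0^{(l)}$, $\chi_{m+1+l}:=\delta_n^{(l)}$ for $l\ge0$. By induction, $\cM_{j,r}^{(r-1)}$ lies in the span of $\chi_j,\dots,\chi_{j+r-1}$.

A real combination of $l$ consecutive $N_{k,1}$ has at most $l-1$ sign changes. By the characterization of weak Chebyshev spaces in \cite{JK}, a nonzero real polynomial orthogonal to these $l$ functions changes sign at least $l$ times inside the union of their supports. Hence, if $j\le m+1$ and $j'\ge p-1$, a nonzero real polynomial annihilated by $\chi_j,\dots,\chi_{j'}$ has at least $j'-j+1$ zeros in $[t_j,t_{j'+2}]$, counting multiplicities.

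Fix $r\ge1$ and $p-r\le i\le m$. For $j=i,i+1$ there is therefore a monic polynomial $P_j$ of degree $r$ annihilated by $\chi_j,\dots,\chi_{j+r-1}$, and its zeros lie in $[t_i,t_{i+r+2}]$. Since $\int P_j^{(r-1)}d\cM_{j,r}=0$, the mean of $\cM_{j,r}$ is the mean of these zeros. Every nonzero real combination of $P_i$ and $P_{i+1}$ has at least $r-1$ real zeros, and hence only real zeros. By Obreschkoff's theorem \cite{Dedieu}, the zeros of $P_i$ and $P_{i+1}$ weakly interlace, so their sums differ by at most $t_{i+r+2}-t_i$. By \eqref{eq:rec}, $\ell_{i,r+1}$ is the difference of the two means, and the first claim follows. The second follows from $\ell_{i,1}\le C$ and $\prod_{r=2}^{p-1}\frac{r-1}{r+1}=\frac2{p(p-1)}$.
\end{proof}

Define the matrix $T$ by $\cL s=\sum_{j=3}^m(Tc)_jB_{j,p-2}$.

\begin{lemma}\label{lem:T}
Let $n,p\to\infty$.
\begin{enumerate}
\item On every element, $\|s\|_{H^2}\le p^C\|s\|_{L_2}$.
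\item $T_{ji}=0$ unless $j-2\le i\le j$. All entries satisfy $|T_{ji}|\le p^C$, and $T_{jj},T_{j,j-2}\ge p^{-C}$.
\item If $c$ is alternating, then $\|c\|_\infty\lesssim\|Tc\|_\infty$.
\item If $g$ is a polynomial spline of degree $p-2$ supported in $[0,l]$, there is a GB-spline $s$, depending linearly on $g$, with $\cL s=g$ and $\|s\|\le Cl^2\|g\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. On $[0,1]$, the function $g=\cL s$ is a polynomial. Polynomial inverse inequalities and integration by parts give
\[
\|g\|^2\le p^C\int_0^1x^2(1-x)^2|g|^2=p^C\int_0^1s\,\cL\bigl(x^2(1-x)^2\bar g\bigr)\le p^{C'}\|s\|\,\|g\|.
\]
This bounds $s''=g+\sigma s$, and $s'$ is bounded by interpolation.

2. The band structure follows by comparing supports and orders of vanishing at $0$ and $n$. Thus $\cL N_i=\sum_{k=0}^2a_kB_{j+k,p-2}$ for some $j$. Its rational function \eqref{eq:R}, for degree $p-2$, is $P(z)/\prod_{k=j}^{j+p+1}(z-t_k)$, where
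\[
P(z)=\tilde a_0(z-t_{j+p})(z-t_{j+p+1})+\tilde a_1(z-t_j)(z-t_{j+p+1})+\tilde a_2(z-t_j)(z-t_{j+1})
\]
and $\tilde a_k=(t_{j+k+p-1}-t_{j+k})a_k$. Expand in powers of $1/(z-t_j)$. The first three terms involve only the moments of $\cL N_i$ about $t_j$ of order at most two, which are $O(p^C)$ by statement 1. So the coefficients of $P$ in powers of $z-t_j$ are $O(p^C)$. The values at $t_j$ and $t_{j+p+1}$ bound $a_0$ and $a_2$, and the leading coefficient then bounds $a_1$.

By \eqref{eq:rec}, the first nonzero right derivative of $N_j$ at $t_j$ is $(\ell_{j,p-1}\cdots\ell_{j,p+1-j})^{-1}$ if $3\le j\le p$, and $(\ell_{j,p-1}\cdots\ell_{j,1})^{-1}\sqrt\sigma/\sinh\sqrt\sigma$ if $j>p$. The functions $\cL N_j$ and $N_j''$ have the same lowest-order term there. Hence, by \eqref{eq:prod}, $T_{jj}$ is at least $1/(Cp^2)$ times its value for $\sigma=0$, which is $(\ell^0_{j,p-1}\ell^0_{j,p-2})^{-1}\ge1$. The reflection $x\mapsto n-x$ gives the bound for $T_{j,j-2}$.

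3. Let $s_0:=\sum_ic_iB_{i,p}$. Let $e_k,e_k^0$ be the values of $s^{(p-1)},s_0^{(p-1)}$ at the integer $k$, and $J_k,J_k^0$ the jumps of $s^{(p)},s_0^{(p)}$. Differentiation replaces coefficients $c_i$ by $(c_i-c_{i-1})/\ell_{i,r}$, which preserves alternation and involves no cancellation. So the $e_k$ alternate in sign, and $|e_k^0|\le Cp^2|e_k|$ by \eqref{eq:prod}. For $0<k<n$,
\[
|J_k|=\frac{\sqrt\sigma}{\sinh\sqrt\sigma}\,\Bigl|\,|e_{k+1}|+2\cosh\sqrt\sigma\,|e_k|+|e_{k-1}|\,\Bigr|.
\]
Since $\cosh\sqrt\sigma$ stays above $-1$ by a fixed amount, there is a fixed integer $r_0$ with $\cos\frac\pi{2r_0}+\cosh\sqrt\sigma\ge1/C$. Multiply the three-term expression at $l$ by $\cos\frac{\pi(l-k)}{2r_0}$ and sum over $|l-k|<r_0$. The sum is at least $2(\cos\frac\pi{2r_0}+\cosh\sqrt\sigma)|e_k|$. It follows that
\begin{equation}\label{eq:jumps}
|J_k^0|\le Cp^2\max_{|l-k|\le r_0}|J_l|,\qquad r_0<k<n-r_0 .
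\end{equation}

Let $k_0:=\lfloor\min(\sqrt p,n)\rfloor\to\infty$, and suppose that $k_0<i\le m-k_0$. Then $\supp N_i$ has length $2\varrho\ge k_0$. Take an integer $k$ with $|k-x_i|\le1/2$. The product of the $p-1$ smallest nonzero distances from an integer $l$ to the knots is
\[
W_l:=\prod_{j=1}^{p-1}\min(\lceil j/2\rceil,l,n-l).
\]
As $\min(k,n-k)\ge(k_0-1)/2$, we have $W_l\simeq W_k$ for $|l-k|\le r_0$. The knots of $B_{i,p}$ are within $\varrho+1/2$ of $k$, and the others are at distance at least $\varrho-1/2$. Hence the product $\Pi$ of the nonzero distances from $k$ to the knots of $B_{i,p}$ satisfies $\Pi\lesssim W_k$. The jump of $B_{i,p}^{(p)}$ at $k$ has modulus $2\varrho\,p!/\Pi$, and its sign alternates with $i$. Therefore $|c_i|\,p!/W_k\lesssim|J_k^0|$. On the other hand, $J_l$ is the jump of $(\cL s)^{(p-2)}$, so the same jump formula for degree $p-2$ gives $|J_l|\lesssim\|Tc\|_\infty\,p!/W_l$. By \eqref{eq:jumps}, $|c_i|\lesssim\|Tc\|_\infty$.

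The remaining coefficients are reached by $k_0$ steps of the three-term recurrence in statement 2. These cost a factor $p^{Ck_0}=\e^{o(p)}$.

4. If $\sigma\le l^{-2}$, take $s(x)=\int_x^\infty\sigma^{-1/2}\sinh(\sqrt\sigma(y-x))g(y)\,dy$. Otherwise convolve $g$ with $-\e^{-\sqrt\sigma|x|}/(2\sqrt\sigma)$, whose $L_1$ norm is $1/\sigma\le l^2$.
\end{proof}

\section{Preliminaries on logarithmic potentials}

Here we construct two functions $u$ and $v$, which will measure the size of a spline and of its coefficients. For a measure $\mu$, write $U^\mu(z):=\int\log|z-t|\,d\mu(t)$. Let $\Sigma:=\{0\le\re z\le1\}\cup\{\infty\}$, and let $\eta(z)$ be the distance from $z$ to $[0,1]$. For $0\le L<\infty$ put
\[
\nu:=\delta_0+\delta_1+L\,dt|_{[0,1]},\qquad
v(z):=\max\{U^{\nu'}(z):\ 0\le\nu'\le\nu,\ \nu'(\RR)=1+L\}.
\]
The maximum is obtained by removing from $\nu$ the unit mass nearest to $\re z$. For $z$ near $0$, the mass left at $0$ is at most $2L|z|$, and similarly at $1$. Hence $v$ is continuous and subharmonic on $\CC$, and harmonic outside $\Sigma$.

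We next define the constants that give the exponential rates. For $0<L<\infty$, let $b>0$ be the unique solution of
\begin{equation}\label{eq:b}
\int_{-1}^1\frac{dt}{\Theta(t)}=\frac L2,\qquad\Theta(t):=\pi^2(1-t^2)+b^2t^2 .
\end{equation}
For $a>0$ put
\begin{gather}
x_L(a):=\frac L2+\frac{a-\frac L2a\sqrt{a^2+b^2}-2\arsinh(a/b)}{\pi^2+a^2},\qquad
x_\infty(a):=\frac{a+2\log(\pi/a)}{\pi^2+a^2},\label{eq:xL}\\
\Psi_L(a):=1+\log\bigl((a+2)x_L(a)\bigr)-(a+2)x_L(a)+\int_a^\infty\Bigl(\frac1{\xi+2}-x_L(\xi)\Bigr)d\xi .\label{eq:Psi}
\end{gather}
The function $2a+2(a+2)\log(\pi/a)$ is strictly decreasing, and it equals $\pi^2$ at a point $a_*\approx0.582$. Equivalently, $x_\infty(a)-1/(a+2)$ is positive before $a_*$ and negative after it. Set
\begin{gather*}
\Lambda(0):=\log2,\qquad\Lambda(L):=\sup_{a>0}\Psi_L(a)\quad(0<L<\infty),\\
\Lambda(\infty):=\log\frac\pi2+\int_0^{a_*}\Bigl(x_\infty(a)-\frac1{a+2}\Bigr)da,\qquad
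\Gamma(L):=\e^{2\Lambda(L)} .
\end{gather*}
Thus $\Gamma(\infty)>\pi^2/4$. The last integral is about $0.0756$, which gives $\Gamma(\infty)\approx2.87$.

\begin{lemma}\label{lem:u}
For $0\le L<\infty$ there are a bounded domain $D$, with $(0,1)\subset D\subset\Sigma$, and a continuous subharmonic function $u$ on $\CC$ with the following properties.
\begin{enumerate}
\item $u$ is harmonic in $D$. Off $[0,1]$ we have $u\le U^\nu-\log\eta$, with equality outside $D$. Moreover, $|z(z-1)|/\eta(z)$ is bounded on bounded subsets of $\CC\setminus(D\cup\{0,1\})$.
\item The maximum of $u-v$ on $\Sigma$ is $\Lambda(L)$. It is attained at some $x_*\in(0,1/2]$ with $Lx_*\le1/2$.
\item $\Lambda(L)>\log(\pi/2)$, and $\Lambda(L)\to\Lambda(\infty)$ as $L\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=x+\ii y$. For $L=0$, let $D$ be the disc with diameter $[0,1]$, and put $u=0$ on $\overline D$ and $u=\log(|z(z-1)|/\eta)$ elsewhere. Statement 1 holds because $|y|\le|z(z-1)|$, with equality on $\partial D$. Here $v=\log\max(|z|,|z-1|)$. So $u-v\le\log2$ in $D$, with equality at $1/2$, and $u-v\le\log\sqrt2$ on the rest of $\Sigma$.

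For $L>0$ we dilate $[0,1]$ to $[0,L]$, so that $\nu=\delta_0+\delta_L+dt$. We look for $u=U^\nu+\phi$. Then $u-v=\phi+V$, where $V(z)$ is the potential at $z$ of the unit mass of $\nu$ nearest to $x$. The dilation changes $\phi$ and $V$ by opposite constants.

\emph{The domain.} For $\im\zeta>0$, with $\sqrt{\zeta^2-1}\sim\zeta$ at infinity, put
\[
\omega(\zeta):=\pi+\frac{b\zeta}{\sqrt{\zeta^2-1}},\qquad
Z(\zeta):=\frac L2+\int_{-1}^1\frac{1-t^2}{\Theta(t)}\,\frac{dt}{\zeta-t}+\frac{\ii}{\omega(\zeta)} .
\]
Then $\re\omega>\pi$, and $\im\omega>0$ for $\re\zeta<0$. The function $Z$ is continuous up to the boundary, including $\infty$, and \eqref{eq:b} gives $Z(-1)=0$, $Z(1)=L$. On $(-1,1)$ we have $\re\omega=\pi$ and $|\omega|^2=\Theta(\zeta)/(1-\zeta^2)$, so $\im Z=0$ there. As $\zeta$ runs from $1$ through $\infty$ to $-1$, $\re Z$ decreases strictly from $L$ to $0$, while $\omega$ is real and $\im Z=1/\omega>0$. We call this part of the image the \emph{arc}. By the maximum principle $\im Z>0$ in the half-plane, so $Z$ increases strictly on $(-1,1)$. The boundary is thus mapped bijectively onto a Jordan curve, and $Z$ is conformal onto the region $D_+$ between $[0,L]$ and the arc. Since $Z(-\bar\zeta)=L-\overline{Z(\zeta)}$, the quadrant $\re\zeta<0$ corresponds to $x<L/2$. Let $D$ be the union of $D_+$, its mirror image and $(0,L)$.

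\emph{The function.} Regard $\omega$ as a function of $z\in D_+$, and let $\phi$ be the real part of a primitive of $\ii\omega$. Then $\phi_x=-\im\omega$ and $\phi_y=-\re\omega$. On the arc $\nabla\phi=(0,-1/y)$, so we can arrange that $\phi=-\log y$ there. Moving horizontally away from $x=L/2$ until the arc is reached shows that $\phi\le-\log y$ in $D_+$. Extend $\phi$ evenly in $y$, and by $-\log\eta$ outside $D$. Off $[0,L]$ it is $C^1$ and piecewise smooth with $\Delta\phi\ge0$, hence subharmonic. Across $(0,L)$ the jumps $-2\pi$ of $\phi_y$ and $2\pi$ of $U^\nu_y$ cancel, so $u$ is harmonic in $D$.

Near $\zeta=-1$, $|\omega|$ is of order $|\zeta+1|^{-1/2}$ and $z=\ii/\omega+O(|\omega|^{-2}\log|\omega|)$. So the arc is tangent to the imaginary axis, and $\eta(z)/|z|\to1$ as $z\to0$ outside $D$. Also,
\begin{equation}\label{eq:corner}
\nabla(\phi+\log|z|)=O\bigl(\log(1/|z|)\bigr)\qquad(z\to0,\ z\in D_+).
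\end{equation}
Integrating from the arc along circles about $0$ gives $\phi+\log|z|\to0$. Thus $u$ is continuous at $0$, and by symmetry at $L$. It is therefore subharmonic on $\CC$, and statement 1 is proved.

\emph{The maximum.} On a given vertical line, $V=U^{\nu'}$ for a fixed unit mass $\nu'\le\nu$. The function $H:=\partial_y(\phi+U^{\nu'})$ is harmonic in $D_+$. On and above the arc $H\le0$, because $\partial_yU^{\nu'}\le1/y$. In $D_+$ we have $H\le u_y$, and $u_y$ vanishes on $(0,L)$ and grows at most logarithmically at the corners, by \eqref{eq:corner}. The maximum principle for $H-\epsilon\re(z^{-1/2}+(L-z)^{-1/2})$, with $\epsilon\to0$, gives $H\le0$. By symmetry, it is enough to maximize $\phi+V$ on $(0,L/2]$.

There, $V(x)=\log x-2x$ for $x\le1/2$, and $V(x)=-1-\log2\ge\log x-2x$ for $x\ge1/2$. As $\phi$ decreases, the maximum equals that of $\phi(x)+\log x-2x$ and is attained with $x\le1/2$. The integral in the definition of $Z$ equals
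\[
\frac{Lb^2\zeta}{2\Theta(\zeta)}+\frac{1-\zeta^2}{\Theta(\zeta)}\log\frac{\zeta+1}{\zeta-1}.
\]
At $\zeta=-a/\sqrt{a^2+b^2}$ we find $\omega=\pi+\ii a$ and $Z=x_L(a)$. So $x_L$ decreases from $L/2$ to $0$, and $\phi'(x_L(a))=-a$. The function $\phi(x_L(a))+ax_L(a)-1-\log(a+2)$ has derivative $x_L(a)-1/(a+2)$ and tends to $0$ as $a\to\infty$. Hence $\phi+\log x-2x=\Psi_L(a)$ at $x=x_L(a)$. The maximum is therefore $\Lambda(L)$. It is not attained at $0$, where $u-v=0$, because it is positive, as we show next.

\emph{The lower bound.} Let $y_0$ be the height of the arc at $L/2$. Since $\phi_y<-\pi$, we get $\phi(L/2)>\pi y_0-\log y_0\ge1+\log\pi$. For $L\ge1$ this gives $u-v>\log(\pi/2)$ at the midpoint. For $0<L<1$, return to $[0,1]$ and indicate $L$ by a subscript. By statement 1, the subharmonic function $Lu_1+(1-L)u_0$ is at most $u_L$ on $\partial D_L$, and hence in $D_L$. Since $v_L(1/2)=-(1+L)\log2$ is affine in $L\in[0,1]$, the bound at the midpoint follows from the cases $L=0$ and $L=1$.

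\emph{The limit.} For $b=\pi/\cosh\xi$, equation \eqref{eq:b} reads $L=4\pi^{-2}\xi\coth\xi$. So $Lb^2\to0$ and $\pi^2L/2-2\log(2\pi/b)\to0$ as $L\to\infty$. By \eqref{eq:xL}, $x_L\to x_\infty$ locally uniformly, and $x_L(a)=1/a+O(a^{-2}\log a)$ for $a\ge2$, uniformly in $L\ge1$. Hence $\Psi_L\to\Psi_\infty$ uniformly for $a$ bounded away from $0$. Only such $a$ matter, because we may require $x_L(a)\le1/2$, and $x_\infty(0+)=\infty$. In $\Psi_\infty$, the integral and the sum of the other terms are both maximal at $a_*$, where the latter vanishes. The integral extended over $(0,\infty)$ is $\log(\pi/2)$. So $\max\Psi_\infty=\Lambda(\infty)$.
\end{proof}

To treat $\infty$ like any other point, we use the coordinate $\hat z:=1/(1+z)$, in which $\Sigma$ is a compact subset of the plane. Put
\[
\hat u:=u-(1+L)\log|1+z|,\qquad\hat v:=v-(1+L)\log|1+z|,\qquad\hat q_s:=\frac{q_s(z)}{(1+z)^{m-1}} .
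\]
Then $\hat q_s$ ranges over the polynomials in $\hat z$ of degree less than $m$. The functions $\hat u,\hat v$ are continuous and subharmonic in $\hat z$, vanish at $z=\infty$, are harmonic off $\Sigma$, and grow like $(1+L)\log|\hat z|$. By the Riesz representation theorem,
\begin{equation}\label{eq:riesz}
\hat u=U^{\mu_u}(\hat z)+C_u,\qquad\hat v=U^{\mu_v}(\hat z)+C_v,
\end{equation}
where $\mu_u,\mu_v$ are measures of mass $1+L$ on $\Sigma$, and $\mu_u(D)=0$.

\section{Asymptotics of the minimal eigenvalues}

For fixed $p$, a lower bound for $\lambda_{\min}(M_{n,p})$ with an unspecified constant is stated in \cite[Theorem 2.1]{Roman}. For polynomial splines, the stability estimates of \cite{SS,Zhong} give $\lambda_{\min}(M_{n,p})\ge p^{-C}4^{-p}$. In this section we determine the exact exponential rate.

In the next two lemmas $\sigma=0$ and $p\to\infty$, while $n$ may stay bounded. We rescale the knots to $[0,1]$. Divide every element into $2p^2$ equal parts and let $Y$ be the set of their midpoints. By Markov's inequality, $\|s\|_\infty\le2\max_Y|s|$.

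\begin{lemma}\label{lem:norms}
If $n/p\to L<\infty$, then
\[
\|s\|_\infty\simeq\max_{x\in Y}\int_\RR|y|^p|R_s(x+\ii y)|\,dy\simeq\max_\Sigma|\hat q_s|\e^{-p\hat u},\qquad
\|c\|\simeq\max_\Sigma|\hat q_s|\e^{-p\hat v}.
\]
\end{lemma}

\begin{proof}
Suppose that $z_p\to z\in(\CC\cup\{\infty\})\setminus\{-1\}$, and that $\frac1p\sum_{k\in I_p}\delta_{t_k}\to\nu'$ weakly for some index sets $I_p$. Then $\nu'\le\nu$, and upper semicontinuity gives
\begin{equation}\label{eq:lim}
\limsup\frac1p\sum_{k\in I_p}\log\frac{|z_p-t_k|}{|1+z_p|}\le\int\log\frac{|z-t|}{|1+z|}\,d\nu'(t).
\end{equation}
The limit exists and equals the right-hand side under two conditions: $|z_p-t_k|\ge p^{-4}$ for $k\in I_p$; and, if $z\in\{0,1\}$, the copies of the knot $z$ contribute $o(p)$ to the sum. Indeed, the simple knots within $\epsilon$ of $z_p$ then contribute $O(p\epsilon\log(1/\epsilon)+\log p)$. Each uniform estimate below follows from these facts by passing to subsequences, since the limit functions are continuous.

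Write $\Omega=(z(z-1))^p\,\Omega_0$ with $\Omega_0=\prod_{k=0}^n(z-k/n)$. For $z=x+\ii y$ with $x\in Y$,
\[
|y|^p|R_s(z)|=|\hat q_s|\cdot\frac{|y|^p|1+z|^{m+1}}{|\Omega(z)|}\cdot\frac1{|1+z|^2}.
\]
The middle factor is $\lesssim\e^{-p\hat u}$, by equality in \eqref{eq:lim} for $\Omega_0$ and by $u\le U^\nu-\log|y|$. With \eqref{eq:inv}, this proves the relations $\lesssim$ in the first chain.

Conversely, \eqref{eq:R} gives $|q_s|\le(p+1)\|s\|_\infty|\Omega|\eta^{-p-2}$. By \eqref{eq:lim} for $\Omega_0$, this yields $|\hat q_s|\lesssim\|s\|_\infty\e^{p\hat u}$ near $\infty$. On bounded sets outside $D$ it yields, by Lemma \ref{lem:u},
\[
|z(z-1)|^2|q_s(z)|\lesssim\|s\|_\infty\e^{pu(z)} .
\]
The maximum principle extends this to $D$, where $u$ is harmonic. To remove the factor $|z(z-1)|^2$, use the maximum principle in the discs of radius $1/p$ about $0$ and $1$, and the continuity of $u$. This closes the first chain.

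By \eqref{eq:R}, $q_s$ is a combination of $m$ products of $m-1$ factors $z-t_k$, with coefficients bounded by $\|c\|$. So \eqref{eq:lim} and the definition of $v$ give $|\hat q_s|\lesssim\|c\|\e^{p\hat v}$. For the converse, \eqref{eq:inv} gives
\[
|c_i|\le\frac1{2\pi}\int_\RR|\hat q_s|\,\frac{|1+z|^{m+1}}{|(\Omega/\psi_i)(z)|}\,\frac{dy}{|1+z|^2},\qquad z=x_i+\ii y .
\]
The zeros of $\Omega/\psi_i$ are the $m+1$ knots farthest from $x_i$, and they are at distance at least $1/(2n)$ from it. If $z\to0$, at most $i\le2nx_i$ of them equal $0$, and these contribute $O(nx_i|\log x_i|)=o(p)$ to \eqref{eq:lim}. The case $z\to1$ is symmetric. Hence the middle factor is $\simeq\e^{-p\hat v}$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:ext}
\begin{enumerate}
\item If $n/p\to L<\infty$, then $\|c\|\lesssim\e^{p\Lambda(L)}\|s\|_\infty$ for all $s$, and there are splines with $\|s\|_\infty\lesssim1$ and $\|c\|\gtrsim\e^{p\Lambda(L)}$.
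\item If $n/p\to\infty$ and $L\ge2$ is a fixed integer, there are splines supported on the first $(L+1)p$ elements with $\|s\|_\infty\lesssim1$ and $\|c\|\gtrsim\e^{p\Lambda(L)}(1+2/L)^{-p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The upper bound follows from Lemmas \ref{lem:u} and \ref{lem:norms}. Choose $\zeta_1,\dots,\zeta_{m-1}\in\supp\mu_u$ with $\frac1p\sum_k\delta_{\zeta_k}\to\mu_u$, and define $s$ by $\hat q_s=\e^{pC_u}\prod_k(\hat z-\zeta_k)$. Upper semicontinuity gives $|\hat q_s|\lesssim\e^{p\hat u}$ on $\Sigma$, and $\frac1p\log|\hat q_s|\to\hat u$ uniformly near $x_*\in D$. Lemma \ref{lem:norms} gives the claim.

2. Take this $s$ for $Lp$ elements on $[0,1]$, and continue the mesh to the right until it has $n$ elements. The function
\[
\widetilde R(z):=R_s(z)\prod_{k=1}^p\frac{z-1}{z-1-k/(Lp)}
\]
is $O(z^{-p-2})$ at infinity. It has a pole of order at most $p+1$ at $0$, and otherwise only simple poles at knots in $(0,1+1/L]$. By Lemma \ref{lem:rat}, $\widetilde R=R_{\tilde s}$ for a spline $\tilde s$ on the longer mesh, supported in $[0,1+1/L]$. For $\re z<1$ we have $|\widetilde R|\le|R_s|$. For $\re z>1$ we have $|R_s|\lesssim|z-1|^{-p-2}$, and so $|y|^p|\widetilde R|\lesssim|z-1|^{-2}$. Formula \eqref{eq:inv} on the continued grid $Y$ and Lemma \ref{lem:norms} give $\|\tilde s\|_\infty\lesssim1$.

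Take $z_p\in Y$ with $z_p\to x_*\le1/4$. The number $W:=\min_i|\psi_i(z_p)|$ is the same for both meshes, and $|R_s(z_p)|W\gtrsim\e^{p\Lambda(L)}$ by \eqref{eq:lim}. Since $\tilde s$ has $O(p)$ nonzero coefficients, \eqref{eq:R} gives
\[
\|\tilde c\|\gtrsim|\widetilde R(z_p)|W\ge(1+2/L)^{-p}|R_s(z_p)|W.\qedhere
\]
\end{proof}

From now on the elements have length one again, and $\sigma$ is as in (H).

\begin{theorem}\label{th:min}
If $n,p\to\infty$ and $n/p\to L\in[0,\infty]$, then
\[
\lim\lambda_{\min}(M_{n,p})^{1/p}=\lim\lambda_{\min}(G_{n,p})^{1/p}=\frac1{\Gamma(L)} .
\]
\end{theorem}

\begin{proof}
As $\lambda_{\min}(G_{n,p})\le\lambda_{\min}(M_{n,p})$, we bound the former from below and the latter from above.

Let $L<\infty$. For the eigenvector in (A), Lemmas \ref{lem:T} and \ref{lem:ext} give
\[
\|c\|\lesssim\|Tc\|\lesssim\e^{p\Lambda(L)}\|\cL s\|_\infty\lesssim\e^{p\Lambda(L)}\|s\|,
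\]
which is the lower bound. Now let $g$ be the extremal spline of Lemma \ref{lem:ext} for degree $p-2$. Lemma \ref{lem:T} provides $s$ with $\cL s=g$, $\|s\|\lesssim1$ and $\|c\|\gtrsim\|Tc\|\gtrsim\e^{p\Lambda(L)}$. The coefficients $c_1=s(0)$ and $c_m=s(n)$ have modulus $\lesssim1$. Setting them to zero preserves both estimates and gives the upper bound.

Let $L=\infty$, and fix a large integer $L'$. Apply (B) to each $c_i$ with an interval of $L'p$ elements. Each element is used $O(p)$ times, so $\lambda_{\min}(G_{n,p})\gtrsim\lambda_{\min}(G_{L'p,p})\simeq\Gamma(L')^{-p}$. The preceding construction, started from statement 2 of Lemma \ref{lem:ext}, gives $\lambda_{\min}(M_{n,p})\lesssim\Gamma(L')^{-p}(1+2/L')^{2p}$. Let $L'\to\infty$ and use Lemma \ref{lem:u}.
\end{proof}

\begin{remark}
The minimum of the Toeplitz symbol of $M_{n,p}$ is of order $(4/\pi^2)^p$, see \eqref{eq:sinc} below. Since $\Gamma(\infty)>\pi^2/4$, the boundary produces eigenvalues that are exponentially smaller than this minimum, however fast $n/p$ grows.
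\end{remark}

\section{Conditioning}

We return to dimension $d$. Let $K$ be the matrix $A$ for $\beta=0$ and $\gamma=0$. On complex $H_0^1((0,1)^d)$ with the Dirichlet inner product, the form $\int(\beta\cdot\nabla\varphi+\gamma\varphi)\bar\psi$ is represented by a compact operator with nonnegative real part. Let $\varepsilon_1\ge\varepsilon_2\ge\dots\to0$ be its singular values. Then
\begin{equation}\label{eq:X}
A=K^{1/2}(I+X)K^{1/2},
\end{equation}
where $X$ is a compression of this operator. So $\re X:=(X+X^*)/2\ge0$, and the $j$-th singular value of $X$ is at most $\varepsilon_j$.

\begin{theorem}\label{th:cond}
Assume \textup{(H)}, $p\to\infty$ and $n_k/p_k\to L_k\in[0,\infty]$. Then
\[
\kappa_2(A)=\e^{o(p)}\Bigl(n^2+\prod_{k=1}^d\Gamma(L_k)^{p_k}\Bigr).
\]
\end{theorem}

\begin{proof}
The matrices $I+X$ and $(I+X)^{-1}$ are bounded, and their real parts are uniformly positive definite. By \eqref{eq:X}, $\kappa_2(A)$ and $\kappa_2(K)$ agree up to constants.

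Rescale the cube to $\prod_k[0,n_k]$, and put $M:=\bigotimes_kM_{n_k,p_k}$ and $\Gamma_*:=\prod_k\Gamma(L_k)^{p_k}$. Then $c^*Mc=\|s\|^2$, and $c^*Kc=\sum_k(n_k/n)^2\|\partial_ks\|^2$ is comparable to $\|\nabla s\|^2$. The Poincar\'e inequality and Lemma \ref{lem:T} give
\begin{equation}\label{eq:KM}
C^{-1}n^{-2}M\le K\le p^CM .
\end{equation}
The row sums of $M$ are bounded, by Lemma \ref{lem:int}, so $\|K\|\le p^C$. By the partition of unity on an interior element, some $\varphi_i$ has norm at least $p^{-C}$. Its support has diameter $O(p)$, so $K_{ii}\ge p^{-C}$. Thus $\|K\|\simeq1$.

Theorem \ref{th:min} and \eqref{eq:KM} give $\lambda_{\min}(K)\lesssim1/\Gamma_*$. Next, take the coefficients $\prod_k\sin\frac{\pi(i_k-1)}{n_k+p_k-1}$, for which $\|c\|^2\ge(n/2)^d$. On each element, $s$ is within $Cp/n$ of a constant. By Lemma \ref{lem:T}, $\|\nabla s\|^2\le p^Cn^{d-2}$, and so $\lambda_{\min}(K)\lesssim n^{-2}$.

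For the lower bound, enclose $\supp\varphi_i$ in a box $I$ with $\min(n_k,p_k^2)$ elements in direction $k$. Note that $\min(n_k,p_k^2)/p_k\to L_k$. Let $s_I$ be the mean of $s$ on $I$. By (B), the partition of unity, Theorem \ref{th:min} and the Poincar\'e inequality on $I$,
\[
|c_i-s_I|^2\lesssim\Gamma_*\|s-s_I\|_{L_2(I)}^2\lesssim\Gamma_*\|\nabla s\|_{L_2(I)}^2 .
\]
Also $|s_I|\le\|s\|_{L_2(I)}$. Each element is used for at most $p^C$ indices $i$. Summing, we obtain
\[
\|c\|^2\lesssim\|s\|^2+\Gamma_*\|\nabla s\|^2\lesssim(n^2+\Gamma_*)\,c^*Kc .\qedhere
\]
\end{proof}

\begin{remark}
For $d=1$, \cite[Theorem 3.2]{Roman} gives $\kappa_2(A)\le\alpha_pn^2$. Theorem \ref{th:cond} shows that the exponential growth in $p$ adds to $n^2$ and does not multiply it. For polynomial splines, upper bounds with base $4$ in each direction are proved in \cite{GTD}. The transition from $n^2$ to exponential growth was observed numerically in \cite{GDCQ}, with the fitted base $\e$ when there are more elements per direction than the degree. For $n/p\to\infty$ the asymptotic base is $\Gamma(\infty)\approx2.87$. Our argument does not determine the subexponential factors.
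\end{remark}

\section{Spectral distribution of the mass matrices}

In this section $d=1$ and $L<\infty$. Lemma \ref{lem:norms} turns the mass matrix into a comparison of two weighted norms on polynomials. Limit laws for such pairs of norms were obtained by Berndtsson \cite{Berndtsson} and by Chen and Maclean \cite{CM}. We adopt from \cite{CM} the idea of truncating one norm by a multiple of the other.

We recall some facts from \cite[Theorems I.1.3, I.3.3 and III.1.3]{ST}, in the coordinate $\hat z$. For a continuous real function $Q$ on $\Sigma$, the energy
\[
\mathcal I_Q(\mu):=-\int U^\mu\,d\mu+2\int Q\,d\mu
\]
has a unique minimizer among the measures of mass $1+L$ on $\Sigma$. Among measures of finite energy it is characterized by the existence of a constant $C_Q$ such that, up to sets of zero capacity,
\begin{equation}\label{eq:frost}
U^\mu+C_Q\le Q\ \text{ on }\Sigma,\qquad U^\mu+C_Q=Q\ \text{ on }\supp\mu .
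\end{equation}
Moreover, if $m/p\to1+L$, then
\begin{equation}\label{eq:fekete}
\frac1{p^2}\log\max_{\zeta_1,\dots,\zeta_m\in\Sigma}\ \prod_{j<k}|\zeta_j-\zeta_k|^2\prod_k\e^{-2pQ(\zeta_k)}\longrightarrow-\min\mathcal I_Q .
\end{equation}
For $\tau\ge0$, put $Q_\tau:=\min(\hat u,\hat v+\tau)$ and $E_L(\tau):=\min\mathcal I_{Q_\tau}$.

\begin{theorem}\label{th:mass}
Let $0\le L<\infty$. There is a unique probability measure $\rho_L$ on $[0,\infty)$ with
\begin{equation}\label{eq:rho}
\int\min(x,\tau)\,d\rho_L(x)=\frac{E_L(\tau)-E_L(0)}{2(1+L)},\qquad\tau\ge0,
\end{equation}
and its support is $[0,\Lambda(L)]$. Let $\tau_L:[0,1]\to[0,\Lambda(L)]$ be its quantile function, and put $S_L(\theta):=\e^{-2\tau_L(\theta/\pi)}$. Then $S_L$ is continuous and nonincreasing, with $S_L(0)=1$ and $S_L(\pi)=1/\Gamma(L)$. If $n,p\to\infty$, $n/p\to L$ and $\sigma$ is as in \textup{(H)}, the eigenvalues of $M_{n,p}$ in nonincreasing order satisfy
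\[
\max_j\bigl|\lambda_j(M_{n,p})^{1/p}-S_L(j\pi/m)\bigr|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
\emph{The limit law for $\sigma=0$.} By Lemma \ref{lem:norms},
\[
c^*(G_{n,p}+\e^{-2p\tau}I)c\simeq\max_\Sigma|\hat q_s|^2\e^{-2pQ_\tau}.
\]
Let the $\zeta_k$ attain the maximum in \eqref{eq:fekete} for $Q_\tau$. The weighted Lagrange polynomials of these points are bounded by one, so the right-hand side is within a factor $m$ of $\sum_k|\hat q_s(\zeta_k)|^2\e^{-2pQ_\tau(\zeta_k)}$. In the monomial basis, the determinant of this last form is the maximum in \eqref{eq:fekete}. The change of basis does not depend on $\tau$, and therefore
\[
\log\frac{\det(G_{n,p}+\e^{-2p\tau}I)}{\det(G_{n,p}+I)}=-p^2\bigl(E_L(\tau)-E_L(0)\bigr)+o(p^2).
\]
Write the eigenvalues of $G_{n,p}$ as $\e^{-2p\xi_j}$. Its row sums are at most one, so $0\le\xi_j\le\Lambda(L)+o(1)$ by Lemma \ref{lem:ext}. The left-hand side equals $-2p\sum_j\min(\xi_j,\tau)+O(m)$. Thus every limit of $\frac1m\sum_j\delta_{\xi_j}$ satisfies \eqref{eq:rho}. The right derivative of \eqref{eq:rho} in $\tau$ is $\rho_L((\tau,\infty))$, so the limit is unique. It is supported in $[0,\Lambda(L)]$.

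\emph{The support.} Suppose that $\rho_L(J)=0$ for an open interval $J\subset(0,\Lambda(L))$. Then $E_L$ is affine on $J$. Let $\mu$ be the minimizer for some $\tau_0\in J$. The function $\mathcal I_{Q_\tau}(\mu)-E_L(\tau)$ is concave and nonnegative on $J$ and vanishes at $\tau_0$. So it vanishes on $J$, and \eqref{eq:frost} holds for $\mu$ and all $\tau\in J$, with constants $C_\tau$. Integration against $\mu$ shows that $C_\tau$ is affine. Outside a set of zero capacity on $\supp\mu$, we have $\min(\hat u,\hat v+\tau)=U^\mu+C_\tau$ for all rational $\tau\in J$. Hence the slope of $C_\tau$ is $0$ or $1$.

If the slope is $0$, then $\mu$ satisfies \eqref{eq:frost} for $Q=\hat u$. So does $\mu_u$, by \eqref{eq:riesz}. Hence $U^\mu+C_\tau=\hat u$, and $\hat u\le\hat v+\tau$ on all of $\Sigma$ by continuity. This contradicts $\tau<\Lambda(L)$. If the slope is $1$, the same argument with $\mu_v$ gives $\hat v+\tau\le\hat u$, which fails at $z=\infty$. So $\supp\rho_L=[0,\Lambda(L)]$, and $\tau_L$ is continuous.

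\emph{General $\sigma$.} The columns $3,\dots,m$ of $T$ form a triangular matrix with norm at most $p^C$ and determinant at least $p^{-Cm}$. So only $O(m\log p/\sqrt p)$ of its singular values are below $\e^{-\sqrt p}$. By statements 1 and 4 of Lemma \ref{lem:T}, $\|\cL s\|\simeq\|s\|$ on a subspace of codimension two. Thus, on a subspace of codimension $o(m)$, we have both $\|Tc\|\simeq\|c\|$ and $\|\cL s\|\simeq\|s\|$. There $T$ matches the Rayleigh quotient of $G_{n,p}$, up to $\e^{o(p)}$, with that of the polynomial Gram matrix of degree $p-2$. By the minimax principle and interlacing, the numbers $-\frac1{2p}\log\lambda_j(M_{n,p})$ have limit law $\rho_L$.

Their quantiles therefore converge to $\tau_L$ on $(0,1)$. The ends are controlled by Theorem \ref{th:min} and $\|M_{n,p}\|\le C$. Monotonicity and the continuity of $\tau_L$ make the convergence uniform.
\end{proof}

\begin{remark}
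The first part of the proof allows $n=1$. The Bernstein Gram matrix has the eigenvalues $(p!)^2/((p+j+1)!\,(p-j)!)$, $0\le j\le p$, see \cite{LS}. Stirling's formula then gives
\[
S_0(\pi x)=(1+x)^{-1-x}(1-x)^{x-1}.
\]
For $0<L<\infty$ we have the description \eqref{eq:rho} and the exact range of $S_L$, but no closed formula.
\end{remark}

\section{The elliptic problem in $d$ dimensions}

\subsection{The symbol and the lower-order terms}

Let $N$ be a GB-spline of degree $r$ with consecutive integer knots. As in \cite{RMS,Roman}, put
\begin{gather*}
h_r^\sigma(\theta):=\sum_{j\in\mathbb Z}\e^{\ii j\theta}\int N(x)N(x-j)\,dx,\qquad
f_r^\sigma(\theta):=\sum_{j\in\mathbb Z}\e^{\ii j\theta}\int N'(x)N'(x-j)\,dx,\\
g(\theta):=\sum_{k=1}^d\frac{n_k^2}{n^2}\,f_{p_k}^{\sigma_k}(\theta_k)\prod_{l\ne k}h_{p_l}^{\sigma_l}(\theta_l).
\end{gather*}
Define also $S_\infty(\theta):=\bigl(\sin(\theta/2)/(\theta/2)\bigr)^2$.

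For $r\ge3$, \eqref{eq:rec} and Poisson summation give $f_r^\sigma=(2-2\cos\theta)h_{r-1}^\sigma$ and
\[
h_r^\sigma(\theta)=\sum_{j\in\mathbb Z}|\Phi(\theta+2\pi j)|^2S_\infty(\theta+2\pi j)^{r-1}.
\]
Here $\Phi$ is the multiple of $(\cosh\sqrt\sigma-\cos\theta)/(\theta^2+\sigma)$ with $\Phi(0)=1$. On $[-\pi,\pi]$ it has no zeros, since $\sigma>-\pi^2$, and $S_\infty(\theta+2\pi j)\le S_\infty(\theta)$ there. Hence, for $p\to\infty$ and frequencies in $(0,\pi]$,
\begin{equation}\label{eq:sinc}
\frac1C\le\frac{h_{p_k}^{\sigma_k}(\theta_k)}{S_\infty(\theta_k)^{p_k}}\le C,\qquad
\frac1C\le\frac{g(\theta)}{|\theta|^2\prod_kS_\infty(\theta_k)^{p_k}}\le C .
\end{equation}

In particular, $g\to0$ almost everywhere when $p\to\infty$. The usual notion of spectral distribution then expresses only clustering at zero. We therefore say that $A$ is \emph{distributed like $g$ at every scale} if, for all $F\in C_c(\CC)$,
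\begin{equation}\label{eq:scale}
\sup_{t>0}\left|\frac1\cN\sum_{j=1}^\cN F\Bigl(\frac{\lambda_j(A)}t\Bigr)-\frac1{\pi^d}\int_{[0,\pi]^d}F\Bigl(\frac{g(\theta)}t\Bigr)d\theta\right|\longrightarrow0 .
\end{equation}
The usual notion is the case $t=1$. The fixed-degree argument of \cite{GMPSS,Roman} treats the lower-order terms as a perturbation that is small in norm. That smallness is lost after division by $t$, so we use determinants.

\begin{lemma}\label{lem:AK}
Under \textup{(H)}, for every $F\in C_c(\CC)$,
\[
\sup_{t>0}\frac1\cN\Bigl|\sum_jF(\lambda_j(A)/t)-\sum_jF(\lambda_j(K)/t)\Bigr|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $A$ lie in the open right half-plane. Suppose that $l$ of them have argument at least $\epsilon>0$. Write the compression of $A$ to their invariant subspace as $P+\ii H$, with $P>0$ and $H$ Hermitian, and let $\xi_1,\dots,\xi_l$ be the eigenvalues of $P^{-1/2}HP^{-1/2}$. Following $\arg\det(P+\ii yH)$ from $y=0$ to $y=1$, we see that the $l$ arguments add up to $\sum_j\arctan\xi_j$. As $P$ dominates the compression of $K$, \eqref{eq:X} gives
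\[
\epsilon l\le\sum_j|\xi_j|\le\varepsilon_1+\dots+\varepsilon_l .
\]
Since $\varepsilon_j\to0$, the number $l$ is bounded independently of $n$ and $p$. The same holds for arguments at most $-\epsilon$, because $A$ is real.

For $t>0$ we have $A+tI=(K+tI)^{1/2}(I+B^*XB)(K+tI)^{1/2}$ with $\|B\|\le1$. Hence, uniformly in $t$,
\begin{equation}\label{eq:det}
0\le\log\frac{|\det(A+tI)|}{\det(K+tI)}\le\varepsilon_1+\dots+\varepsilon_\cN=o(\cN).
\end{equation}

Take any sequence of scales $t$. Along a subsequence, the normalized eigenvalue counting measures of $A/t$ and $K/t$ converge on the compact set $\{\re z\ge0\}\cup\{\infty\}$. By the first paragraph, both limits are supported in $[0,\infty]$. By \eqref{eq:det}, they give the same integral to the continuous function $\log|(z+y)/(z+1)|$, for every $y>0$. Differentiating in $y$, we find that their restrictions to $[0,\infty)$ have the same Stieltjes transform. So the limits coincide, and the lemma follows.
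\end{proof}

\subsection{Spectral distribution}

We first identify the distribution of the $p$-th roots, taken with the principal branch, and then give the exact range of validity of the symbol $g$. Both proofs use the following estimate.

\begin{lemma}\label{lem:count}
If \textup{(H)} holds and $p/n\to0$, then, uniformly in $t$,
\[
\frac{\#\{j:\lambda_j(K)\le t\}}\cN=\frac{|\{\theta\in[0,\pi]^d:g(\theta)\le t\}|}{\pi^d}+O\Bigl(\frac pn\Bigr).
\]
\end{lemma}

\begin{proof}
The basis functions with simple knots give a principal submatrix of $K$ of size $\cN_0=\prod_k(n_k-p_k)$. It is the multilevel Toeplitz matrix generated by $g$. For $\vartheta\in[0,2\pi)^d$, consider the grid of the points $\theta$ with $\theta_k=(2\pi j_k+\vartheta_k)/n_k$, $0\le j_k<n_k$. The Hermitian matrix of size $n^d$ with entries $n^{-d}\sum_\theta g(\theta)\e^{-\ii(i-j)\cdot\theta}$ has the grid values of $g$ as its eigenvalues. Since $g$ has degree at most $p_k$ in $\theta_k$, this matrix contains the same Toeplitz submatrix. Both $\cN$ and $n^d$ equal $\cN_0(1+O(p/n))$. Apply interlacing twice and average over $\vartheta$.
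\end{proof}

\begin{theorem}\label{th:roots}
Assume \textup{(H)}, $p\to\infty$, $n_k/p_k\to L_k\in[0,\infty]$ and $p_k/p\to w_k$. Then, for all $F\in C_c(\CC)$,
\[
\frac1\cN\sum_{j=1}^\cN F\bigl(\lambda_j(A)^{1/p}\bigr)\longrightarrow\frac1{\pi^d}\int_{[0,\pi]^d}F\Bigl(\prod_{k=1}^dS_{L_k}(\theta_k)^{w_k}\Bigr)d\theta .
\]
\end{theorem}

\begin{proof}
Choose $F_0\in C_c(\CC)$ with $\mathbf 1_{\{|z|\le1\}}\le F_0\le\mathbf 1_{\{|z|\le2\}}$, and apply Lemma \ref{lem:AK} to $F_0$ at the scales $r^p$, $r>0$. This shows that a limit law of the $\lambda_j(K)^{1/p}$ is also the limit law of the $|\lambda_j(A)|^{1/p}$. The arguments of the $\lambda_j(A)^{1/p}$ are $O(1/p)$. So it is enough to treat $K$.

By (H), the $L_k$ are either all finite or all infinite. If they are finite, then $n=O(p)$, and \eqref{eq:KM} gives $\lambda_j(K)\simeq\lambda_j(M)$ for all $j$. The eigenvalues of $M$ are products of eigenvalues of the $M_{n_k,p_k}$, so Theorem \ref{th:mass} gives the claim. If they are infinite, use Lemma \ref{lem:count} and note that $g^{1/p}\to\prod_kS_\infty(\theta_k)^{w_k}$ almost everywhere, by \eqref{eq:sinc}.
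\end{proof}

\begin{theorem}\label{th:main}
Under \textup{(H)}, the matrices $A$ are distributed like $g$ at every scale if and only if $p/n\to0$.
\end{theorem}

\begin{proof}
Let $p/n\to0$. By density we may assume that $F$ is smooth. The total variation of $x\mapsto F(x/t)$ on $[0,\infty)$ does not depend on $t$. So Lemma \ref{lem:count} gives \eqref{eq:scale} for $K$, and Lemma \ref{lem:AK} gives it for $A$.

If $p/n\not\to0$, pass to a subsequence along which Theorem \ref{th:roots} applies with finite $L_k$. By Lemma \ref{lem:u} and $\sum_kw_k=1$, there is $r$ with
\[
\prod_kS_{L_k}(\pi)^{w_k}=\prod_k\Gamma(L_k)^{-w_k}<r<\frac4{\pi^2}.
\]
The $S_{L_k}$ are continuous, so the proportion of eigenvalues with $|\lambda_j(A)|\le r^p$ stays bounded away from zero. On the other hand, $g(\theta)\ge C^{-1}|\theta|^2(4/\pi^2)^p$ by \eqref{eq:sinc}, so the measure of $\{g\le2r^p\}$ tends to zero. Thus \eqref{eq:scale} fails for $F=F_0$ and $t=r^p$.
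\end{proof}

\begin{remark}
Let $d=2$ and $t=1$, and fix $p_1$, $p_2$ and $n_2/n_1$. Then
\[
g=\frac{n_1}{n_2}f_{p_1}^{\sigma_1}\otimes h_{p_2}^{\sigma_2}+\frac{n_2}{n_1}h_{p_1}^{\sigma_1}\otimes f_{p_2}^{\sigma_2}.
\]
In the nested case $\sigma_k\to0$, so $g$ converges uniformly to the polynomial symbol. In the non-nested case $g$ does not depend on $n$. Up to the order of the variables, Theorem \ref{th:main} then gives \cite[Theorems 6.1 and 6.2]{Roman}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Berndtsson} B. Berndtsson, Probability measures related to geodesics in the space of K\"ahler metrics, arXiv:0907.1806.

\bibitem{BP} D. Bister, H. Prautzsch, A new approach to Tchebycheffian B-splines, in: \emph{Curves and Surfaces with Applications in CAGD}, Vanderbilt University Press, 1997.

\bibitem{CGMS} M.L. Cardinali, C. Garoni, C. Manni, H. Speleers, Isogeometric discretizations with generalized B-splines: symbol-based spectral analysis, \emph{Appl. Numer. Math.} 166 (2021), 288--312.

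\bibitem{CM} H. Chen, C. Maclean, Distribution of logarithmic spectra of the equilibrium energy, arXiv:1304.5842.

\bibitem{Dedieu} J.-P. Dedieu, Obreschkoff's theorem revisited: what convex sets are contained in the set of hyperbolic polynomials?, \emph{J. Pure Appl. Algebra} 81 (1992), 269--278.

\bibitem{GTD} K.P.S. Gahalaut, S.K. Tomar, C.C. Douglas, Condition number estimates for matrices arising in NURBS based isogeometric discretizations of elliptic partial differential equations, arXiv:1406.6808.

\bibitem{Garoni} C. Garoni, Spectral distribution of PDE discretization matrices from isogeometric analysis: the case of $L^1$ coefficients and non-regular geometry, \emph{J. Spectr. Theory} 8 (2018), 297--313.

\bibitem{GMPSS} C. Garoni, C. Manni, F. Pelosi, S. Serra-Capizzano, H. Speleers, On the spectrum of stiffness matrices arising from isogeometric analysis, \emph{Numer. Math.} 127 (2014), 751--799.

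\bibitem{GDCQ} P. Gervasio, L. Ded\`e, O. Chanon, A. Quarteroni, A computational comparison between isogeometric analysis and spectral element methods: accuracy and spectral properties, \emph{J. Sci. Comput.} 83 (2020).

\bibitem{JK} R.C. Jones, L.A. Karlovitz, Equioscillation under nonuniqueness in the approximation of continuous functions, \emph{J. Approx. Theory} 3 (1970), 138--145.

\bibitem{KS} B.I. Kvasov, P. Sattayatham, GB-splines of arbitrary order, \emph{J. Comput. Appl. Math.} 104 (1999), 63--88.

\bibitem{LS} T. Lyche, K. Scherer, On the $p$-norm condition number of the multivariate triangular Bernstein basis, \emph{J. Comput. Appl. Math.} 119 (2000), 259--273.

\bibitem{Pinkus} A. Pinkus, \emph{Totally Positive Matrices}, Cambridge University Press, 2010.

\bibitem{Roman} F. Roman, Complementary results for the spectral analysis of matrices in Galerkin methods with GB-splines, arXiv:1703.03953.

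\bibitem{RMS} F. Roman, C. Manni, H. Speleers, Spectral analysis of matrices in Galerkin methods based on generalized B-splines with high smoothness, \emph{Numer. Math.} 135 (2017), 169--216.

\bibitem{ST} E.B. Saff, V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{SS} K. Scherer, A.Yu. Shadrin, New upper bound for the B-spline basis condition number II. A proof of de Boor's $2^k$-conjecture, \emph{J. Approx. Theory} 99 (1999), 217--229.

\bibitem{Zhong} Y. Zhong, An improvement on B-spline basis condition number, arXiv:2606.12270.

\end{thebibliography}

\end{document}
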